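# Pruning change point candidates in polynomial time and without knowing the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pruning method of Cho and Kirch selects change points from a set of candidates by an exponential search. Its consistency requires a penalty that exceeds a noise level determined by the unknown tails and dependence of the errors. We ask how the number of selected points varies with the penalty, and whether a valid penalty can be read off from this variation. We show that the search is an interval piercing problem, which can be solved exactly in cubic time. The penalties at which its solution changes size behave like singular values, and the last large gap between them separates signal from noise. This yields a single procedure that is consistent for multiscale change points under unknown heavy tails and serial dependence, at the rate previously attained with an oracle penalty. The main requirement is that the noise level has an exact order of growth. Under a mere upper bound on it, no procedure can adapt. For independent regularly varying errors, we find the limiting probability of success exactly.

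## 1 Introduction

Segmenting a time series requires a decision on which of many apparent changes are real. Cho and Kirch (2022), henceforth CK, separate this decision from the search for candidates. Their pruning step admits a set of candidates only if neither the set nor any superset can be improved, in the Schwarz criterion, by one more candidate. It then chooses among the smallest admissible sets.

CK prove consistency in considerable generality, provided that the penalty $\xi_n$ satisfies
$$\omega_n^2\ll\xi_n\ll D_n. \tag{1}$$
Here $\omega_n$ bounds the standardised partial sums of the errors, and $D_n$ is the strength of the weakest change. Both ends of this window are unknown. The lower end is logarithmic in $n$ for light tails and an unknown power of $n$ for heavy tails, so a long-run variance estimate does not locate it.

We study the size of the smallest admissible set as a function of the penalty. This function has a simple structure, and it reveals the window (1).

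### 1.1 Main contributions

(a) **Exact pruning in polynomial time.** The admissible sets are those that pierce an explicit family of intervals. The search over $2^N$ subsets of $N$ candidates can therefore be done in $O(N^3)$ operations (Theorem 3.1).

(b) **Localisation.** Pruning preserves the precision of the candidates up to a constant factor, where CK lose a diverging one (Theorem 3.2).

(c) **A spectrum for segmentation.** The critical penalties satisfy analogues of the Courant–Fischer and Weyl theorems. A large gap between them occurs exactly when the data split into a step signal and a much weaker remainder (Proposition 4.1).

(d) **Adaptation to tails and dependence.** Our main result is that the noise produces no large gaps, however the change points are placed (Theorem 4.2). The last large gap thus gives both their number and a valid penalty. Proposition 2.2 shows the limits of such adaptation.

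(e) **Calibration.** For independent errors with tail index $\gamma>2$, the rule that looks for the last gap of ratio $\nu$ succeeds with limiting probability $\prod_{i\ge1}(1-\nu^{-i\gamma})$ (Theorem 4.4).

Section 2 gives the assumptions and discusses earlier work. Section 3 treats pruning with a given penalty, and Section 4 the choice of penalty. Section 5 concludes. The main proofs are in Section 6 and the others in the Appendix. Results of CK are numbered as in arXiv:1910.12486.

#### Notations

For $x\in\mathbb R^n$, let
$$\|x\|=\max_{0\le s<e\le n}\frac1{\sqrt{e-s}}\Big|\sum_{t=s+1}^e x_t\Big|.$$
A *triple* $\tau=(a,b,c)$ consists of integers $a<b<c$. Its *length* is $c-a$ and its *span* is $\{a+1,\dots,c-1\}$. Triples are *disjoint* if their spans are, and a set *pierces* $\tau$ if it meets the span. The CUSUM statistic is
$$\mathcal X_\tau(x)=\sqrt{\frac{(b-a)(c-b)}{c-a}}\,\big(\bar x_{(a+1):b}-\bar x_{(b+1):c}\big).$$
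It is the inner product of $x$ with a unit vector that is supported on $(a,c]$ and orthogonal to constants. It satisfies $|\mathcal X_\tau(x)|\le\sqrt2\|x\|$. Cutting a segment $(a,c]$ at $b$ lowers the residual sum of squares by $\mathcal X_\tau(x)^2$.

We write $U_n\asymp_P w_n$ if $U_n/w_n$ and $w_n/U_n$ are both bounded in probability as $n\to\infty$.

## 2 Multiscale change points in noise of unknown level

### 2.1 The model

We observe
$$X_t=f_t+\varepsilon_t=f_0+\sum_{j=1}^{q_n}d_j\mathbb I_{t>\theta_j}+\varepsilon_t,\qquad 1\le t\le n,$$
where $d_j\neq0$ and $0=\theta_0<\theta_1<\dots<\theta_{q_n+1}=n$. The signal may depend on $n$. Let
$$\delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j),\qquad D_n=D(f)=\min_j d_j^2\delta_j,$$
with $D_n=\infty$ if $q_n=0$.

The *noise level* is $W_m=\|(\varepsilon_1,\dots,\varepsilon_m)\|$. The sequence $\omega_n$ in (1) is a high-probability upper bound on $W_n$. We write $W_{m,\ell}$ for the same maximum restricted to $e-s\le\ell$.

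### 2.2 Main assumptions

**Assumption 2.1 (Errors).** The process $\{\varepsilon_t\}$ is centred and strictly stationary, and its law does not depend on $n$.

(a) Its strong mixing coefficients satisfy $\alpha(t)\log t\to0$.

(b) There is a non-decreasing sequence $w_m\ge1$, with $\log m=O(w_m^2)$ and $w_m^2=o(m)$, such that $W_m\asymp_P w_m$ and $W_{m,w_m^2}\asymp_P w_m$.

**Assumption 2.2 (Size of changes).** $\max_j|d_j|=O(1)$ and $D_n/w_n^2\to\infty$.

Assumption 2.2 is the signal condition of CK. Assumption 2.1(b) says that the noise level has an exact order, and that this order is reached on short intervals. The sequence $w_m$ is never supplied to our procedure.

**Proposition 2.1.** Assumption 2.1(b) holds in the following cases.

(a) **Light tails.** The errors are non-degenerate, and either i.i.d. sub-Gaussian or stationary Gaussian with absolutely summable autocovariances. Here $w_m=\sqrt{1+\log m}$.

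(b) **Heavy tails.** The errors are $\varepsilon_t=\sum_{i\ge0}\psi_iZ_{t-i}$, where $\sum|\psi_i|<\infty$ and $\{Z_t\}$ is a stationary martingale difference sequence. The tail $\mathsf P(|Z_0|>x)$ is regularly varying with index $-\gamma<-2$. Here $w_m=\inf\{x\ge1:\mathsf P(|Z_0|>x)\le1/m\}$, and we require $w_m=O_P(\max_{t\le m}|\varepsilon_t|)$.

The last requirement holds for i.i.d. errors. It also holds for ARMA processes with i.i.d. tail-balanced innovations (Davis and Resnick, 1985), and for GARCH(1,1) processes under the conditions of Mikosch and Stărică (2000).

### 2.3 Limits of adaptation

**Proposition 2.2.** Let $\gamma>2$, and let $\tilde q$ be any estimator of $q_n$. Let $\mathcal S_n(C)$ be the set of signals with $q_n=2$, unit jumps and $D_n\ge Cn^{2/\gamma}$.

(a) There is an error process, not depending on $\tilde q$, that satisfies Assumption 2.1 with $w_n=n^{1/\gamma}$ and for which, for every $C>0$,
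$$\liminf_{n\to\infty}\Big\{\mathsf P_{f=0}(\tilde q\ne0)+\sup_{f\in\mathcal S_n(C)}\mathsf P_f(\tilde q\neq2)\Big\}>0.$$

(b) Suppose that $\tilde q$ is consistent along every sequence of signals in $\mathcal S_n(1)$ whenever Assumption 2.1 holds with $w_n=\sqrt{1+\log n}$. Then there is a stationary, polynomially mixing error process with $W_n=O_P(n^{1/\gamma})$ for which $\limsup_n\mathsf P_{f=0}(\tilde q\ne0)>0$.

By (a), Assumption 2.2 cannot be relaxed over our class of errors, even if their law is known. By (b), the one-sided noise bound used by CK does not permit adaptation. A two-sided condition plays a similar role for adaptive confidence bands (Giné and Nickl, 2010).

### 2.4 Comparison with the existing literature

**Table 1.** Scope of consistency results.

| | Multiscale signal | Errors | Calibration relies on |
|---|---|---|---|
| Fryzlewicz (2020) | no | i.i.d. Gaussian | a threshold of order $\sqrt{\log n}$ |
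| Verzelen et al. (2023) | yes | independent sub-Gaussian | the noise scale |
| Cho and Fryzlewicz (2024) | no | dependent, $W_n$ polylogarithmic | an autoregressive model |
| Kutta et al. (2025) | yes | heavy tails, dependence | weights suited to the tails, long-run variance |
| CK | yes | heavy tails, dependence | a bound on $W_n$ |
| This paper | yes | heavy tails, dependence | no parameter of the errors |

The closest methods are those of Fryzlewicz (2020) and Cho and Fryzlewicz (2024), from which we take the idea of looking for a drop in ordered CUSUM statistics. The former identifies the right drop with a Gaussian threshold. The latter uses an autoregressive fit, and assumes a fixed number of changes with spacings of order $n$. We prove that the noise contains no large drop, so neither device is needed. We know of no earlier procedure that attains the signal condition of CK across unknown tail indices under serial dependence.

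Our rule is modelled on eigenvalue ratio estimators for factor models (Lam and Yao, 2012; Ahn and Horenstein, 2013). Bauer et al. (2017) study stable decreasing sequences of a related kind for counting modes.

The existing implementation of pruning is exponential in the worst case and limits each search to 24 candidates (Meier et al., 2021; CK, Appendix F). Theorem 3.1 reduces it to finding the fewest segments that each pass a test. Such problems are solved by Frick et al. (2014) and Runge et al. (2026). The reduction is new, while the dynamic programme is that of Auger and Lawrence (1989).

## 3 Pruning via interval piercing

### 3.1 Methodology

Let $\mathcal D$ be a set of $N$ candidates inside an interval $(s,e)$. The cuts at $s$ and $e$, and any cuts outside, are held fixed. For $\mathcal A\subset\mathcal D$, let $\mathrm{RSS}(\mathcal A)$ be the residual sum of squares of the piecewise constant fit with additional cuts $\mathcal A$. We consider the Schwarz criterion of CK and its additive form,
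$$\mathrm{SC}(\mathcal A)=\frac n2\log\frac{\mathrm{RSS}(\mathcal A)}n+|\mathcal A|\xi_n,\qquad \mathrm{SC}_\lambda(\mathcal A)=\mathrm{RSS}(\mathcal A)+|\mathcal A|\lambda^2.$$
For the former we assume $\mathrm{RSS}(\mathcal D)>0$. With either criterion, the rules of CK are as follows.

- **(C1)** A set $\mathcal A$ belongs to $\mathcal F$ if there are no $\mathcal B$ with $\mathcal A\subset\mathcal B\subset\mathcal D$ and $b\in\mathcal D\setminus\mathcal B$ such that adding $b$ to $\mathcal B$ strictly lowers the criterion. Let $m^*=\min_{\mathcal A\in\mathcal F}|\mathcal A|$.
- **(C2)** Minimise the criterion over the members of $\mathcal F$ of size at most $m^*+2$, and over the sets obtained from them by deleting the first element, the last element, or both.
- **(C2′)** When $(s,e)=(0,n)$, one may instead minimise over the members of $\mathcal F$ of size $m^*$.

Define the thresholds
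$$\lambda_{a,c}^2=(1-e^{-2\xi_n/n})\,\mathrm{RSS}\big(\mathcal D\setminus(a,c)\big)\ \text{ for SC},\qquad \lambda_{a,c}=\lambda\ \text{ for }\mathrm{SC}_\lambda.$$
A triple $\tau=(a,b,c)$ of points in $\mathcal D\cup\{s,e\}$ is *significant* if $|\mathcal X_\tau(X)|>\lambda_{a,c}$.

**Theorem 3.1.** For any data and either criterion:

(a) $\mathcal A\in\mathcal F$ if and only if $\mathcal A$ pierces every significant triple.

(b) Given the cumulative sums of $X_t$ and $X_t^2$ and the residual sum of squares outside $(s,e]$, both (C2) and (C2′) can be solved exactly in $O(N^3)$ operations.

### 3.2 Consistency of pruning

By Theorem 3.1, the whole candidate set $\mathcal K\subset\{1,\dots,n-1\}$ can be pruned at once. The set $\mathcal K$ may depend on the data. Let $\rho_n$ be the smallest $\rho\ge0$ such that, for all $j$ and all $\theta_{j-1}\le b\le\theta_{j+1}$,
$$\min_{k\in\mathcal K}d_j^2|k-\theta_j|\le\rho,\qquad \Big|\sum_{t=\min(b,\theta_j)+1}^{\max(b,\theta_j)}\varepsilon_t\Big|\le\frac{|d_j|\,|b-\theta_j|}8+\frac{\rho}{8|d_j|}. \tag{2}$$

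**Theorem 3.2.** Apply (C1) and (C2′) to $\mathcal K$. Suppose that all thresholds satisfy
$$5\max(W_n,\sqrt{\rho_n})\le\lambda_{a,c}\le\sqrt{D_n}/50 .$$
Then the output consists of exactly $q_n$ points $\hat\theta_1<\dots<\hat\theta_{q_n}$, and $\max_jd_j^2|\hat\theta_j-\theta_j|\le4\rho_n$.

**Remark 3.1.**

(a) The second inequality in (2) always holds with $\rho=16W_n^2$, by the inequality of arithmetic and geometric means.

(b) For i.i.d. sub-Gaussian errors with variance proxy $v^2$, it fails with probability at most $4q_ne^{-\rho/(32v^2)}$, by the maximal inequality for exponential supermartingales. With all points as candidates, this gives $\rho_n=O_P(\log(q_n+2))$. This is the minimax rate (CK, Section 2.3).

(c) Under the assumptions of CK, $\rho_n$ is with high probability at most a constant times their candidate precision. Also $\lambda_{a,c}^2\asymp\xi_n$, by their Lemma D.3. Theorem 3.2 therefore replaces the diverging factor in their Corollary 3.2 by a constant. With $\mathrm{SC}_\lambda$, it also needs no bound on $|\mathcal K|$.

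## 4 Choice of the penalty

### 4.1 The pruning spectrum

**Definition 4.1.** For $x\in\mathbb R^n$, let $m_x(\lambda)$ be the value of $m^*$ when $\mathrm{SC}_\lambda$ is applied to $x$ with $\mathcal D=\{1,\dots,n-1\}$. The *pruning spectrum* of $x$ is
$$\sigma_k(x)=\inf\{\lambda\ge0:m_x(\lambda)<k\},\quad k\ge1,\qquad\sigma_0(x)=\infty.$$

**Proposition 4.1.**

(a) With $\max\emptyset=0$,
$$\sigma_k(x)=\min_{|\mathcal A|<k}\ \max_{\tau\text{ not pierced by }\mathcal A}|\mathcal X_\tau(x)|=\max_{\tau_1,\dots,\tau_k\text{ disjoint}}\ \min_i|\mathcal X_{\tau_i}(x)|.$$

(b) $\sigma_{k+l-1}(x+y)\le\sigma_k(x)+\sigma_l(y)$, and $\sigma_1(x)\le\sqrt2\|x\|$.

(c) If $f$ has exactly $q$ change points, then $\sigma_{q+1}(f)=0$ and $\sqrt{D(f)}/2\le\sigma_q(f)\le\sqrt{D(f)}$.

(d) Let $k\ge1$, $\sigma_{k+1}(x)>0$ and $r=\sigma_k(x)/\sigma_{k+1}(x)$. Then
$$\frac{r-2}{\sqrt2}\le\sup_g\frac{\sqrt{D(g)}}{\|x-g\|}\le2\sqrt2\,(r+1),$$
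where $g$ ranges over the signals with exactly $k$ change points.

In this analogy $q_n$ is the rank of the signal, $\sqrt{D_n}$ is its smallest positive singular value, and $W_n$ is the operator norm of the noise. By (d), the large gaps correspond to all the ways of reading the data as a signal plus much weaker noise. A multiscale signal can create several gaps, and the largest need not be the right one. We take the last.

### 4.2 Pruning with the last gap

Write $\sigma_k=\sigma_k(X)$ and $K_n=\lfloor n/\log n\rfloor$. For $\nu>1$, define
$$\hat q(\nu)=\max\{0\le k\le K_n:\ \sigma_k\ge\nu\,\sigma_{k+1}\}.$$
The bound $K_n$ is no restriction, because our assumptions give $q_n\le n\max_jd_j^2/D_n=o(K_n)$.

**Theorem 4.2.** Under Assumptions 2.1 and 2.2,
$$\sigma_{q_n}\ge\big(\tfrac12-o_P(1)\big)\sqrt{D_n},\qquad \sigma_{q_n+1}\asymp_Pw_n,\qquad \max_{q_n<k\le K_n}\frac{\sigma_k}{\sigma_{k+1}}=O_P(1).$$

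**Corollary 4.3.** Suppose in addition that $\nu_n\to\infty$ and $\nu_n^2w_n^2/D_n\to0$. Then $\mathsf P\{\hat q(\nu_n)=q_n\}\to1$.

Further, let $\hat\lambda=\sqrt{\nu_n}\,\sigma_{\hat q(\nu_n)+1}$, and let $\mathcal K$ be any candidate set with $\rho_n=O_P(w_n^2)$. Prune $\mathcal K$ by (C1) and (C2′) with $\mathrm{SC}_{\hat\lambda}$. With probability tending to one, the output has $q_n$ points and $\max_jd_j^2|\hat\theta_j-\theta_j|\le4\rho_n$.

The first claim is immediate from Theorem 4.2. It gives $\hat\lambda\asymp_P\sqrt{\nu_n}w_n$, so Theorem 3.2 applies.

By Remark 3.1(a), $\mathcal K=\{1,\dots,n-1\}$ is allowed, and then $\nu_n$ is the only input. For any $r_n\to\infty$, the choice $\nu_n=r_n^{1/4}$ covers all signals with bounded jumps and $D_n\ge r_nw_n^2$, under every error law in Assumption 2.1. For bounded $r_n$, consistency can be impossible even under a known law, by Proposition 2.2(a). In this sense adaptation costs nothing.

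### 4.3 Calibration and computation

**Theorem 4.4.** Let the errors be i.i.d. and centred, with $\mathsf P(|\varepsilon_1|>x)$ regularly varying of index $-\gamma<-2$. Let Assumption 2.2 hold. Then for every fixed $\nu>1$,
$$\mathsf P\{\hat q(\nu)=q_n\}\longrightarrow\prod_{i=1}^\infty\big(1-\nu^{-i\gamma}\big).$$

The limit does not depend on the number, sizes or positions of the changes. For $\nu=5$, it exceeds $0.958$ for every $\gamma>2$.

The penalty can also be computed from MOSUM statistics alone.

**Proposition 4.5.** Define $\tilde\sigma_k$ as in Proposition 4.1(a), using only the triples $(b-G,b,b+G)$ with $G\in\{1,2,4,\dots\}$. Then $\tilde\sigma_k\le\sigma_k\le C_0\tilde\sigma_k$ for an absolute constant $C_0$. Consequently, an estimator of $q_n$ and a penalty with the properties in Corollary 4.3 can be computed in $O_P(n\log^2n)$ operations.

## 5 Conclusions and outlook

The superset condition (C1) is a piercing condition. This makes pruning computable in polynomial time, and it lets the penalty path serve as an estimate of the noise level.

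The results have limits. Assumption 2.1 requires stationarity and excludes long memory Gaussian errors. The convergence is not claimed to be uniform over error laws. The rate $w_n^2$ cannot be improved over our class, but for particular laws, such as independent heavy-tailed ones, robust statistics can detect weaker changes. We have not studied finite-sample performance. Parts (a) and (b) of Proposition 4.1 extend to scale-weighted statistics with the corresponding norm, which suggests a route to adaptive scale-dependent penalties.

## 6 Main proofs

### 6.1 Proof of Theorem 3.1

(a) Let $b\notin\mathcal B$ have neighbours $a<b<c$ in $\mathcal B\cup\{s,e\}$, and put $\tau=(a,b,c)$. Adding $b$ strictly lowers SC if and only if
$$\mathcal X_\tau(X)^2>(1-e^{-2\xi_n/n})\,\mathrm{RSS}(\mathcal B). \tag{3}$$

Suppose that (3) holds for some $\mathcal B\supset\mathcal A$. Then $\mathcal A$ does not pierce $\tau$. Since $\mathcal B\subset\mathcal D\setminus(a,c)$ and RSS cannot increase when cuts are added, $\tau$ is significant.

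Conversely, suppose that $\mathcal A$ does not pierce some significant $\tau$. Then $\mathcal B=\mathcal D\setminus(a,c)$ contains $\mathcal A$ and satisfies (3). For $\mathrm{SC}_\lambda$, replace the right side of (3) by $\lambda^2$.

(b) All thresholds and CUSUM statistics cost $O(N^3)$ operations. Call a pair $a<c$ in $\mathcal D\cup\{s,e\}$ *clean* if $[a,c]$ contains no significant triple. Adjacent pairs are clean. Any other pair is clean exactly when no significant triple has end points $a,c$, and both pairs obtained by moving one end inwards by one candidate are clean. So all clean pairs are found in $O(N^3)$ operations. By (a), $\mathcal A\in\mathcal F$ exactly when all consecutive pairs in $\mathcal A\cup\{s,e\}$ are clean.

Consider the directed graph of clean pairs, where the arc $(a,c)$ costs the residual sum of squares on $(a,c]$. Let $V_l(c)$ be the least cost of a path with $l$ arcs from $s$ to $c$. Then
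$$V_l(c)=\min_a\{V_{l-1}(a)+\mathrm{cost}(a,c)\},$$
and all these values take $O(N^3)$ operations. At fixed cardinality both criteria increase with RSS. This gives $m^*$ and solves (C2′).

In (C2), the empty set is allowed exactly when $m^*\le2$. A non-empty $\mathcal A$ is allowed exactly when its own consecutive pairs are clean and, for some $i,i'\in\{0,1\}$:

- $|\mathcal A|+i+i'\le m^*+2$;
- $(s,\min\mathcal A)$ splits into $1+i$ clean pairs;
- $(\max\mathcal A,e)$ splits into $1+i'$ clean pairs.

Each choice of $(i,i')$ changes only the arcs leaving $s$ and entering $e$, and these are found in $O(N^2)$ operations. Four runs of the recursion therefore solve (C2). ∎

### 6.2 Proof of Theorem 3.2

If $q_n=0$, no triple is significant. So let $q=q_n\ge1$, and put $\rho=\rho_n$, $u=\sqrt{D_n}/50$ and $R_0=8u^2$. Then $W_n\le u/5$, $\sqrt\rho\le u/5$ and $R_0<D_n/4$.

Choose $k_j^*\in\mathcal K$ with $d_j^2|k_j^*-\theta_j|\le\rho$, and put $k_0^*=0$ and $k^*_{q+1}=n$. For $R\le R_0$, call $\{b_1,\dots,b_q\}\subset\mathcal K$ *$R$-close* if $d_j^2|b_j-\theta_j|\le R$ for all $j$. Such a set has $|b_j-\theta_j|<\delta_j/4$. On each of its segments, $f$ is within Euclidean distance $\sqrt{2R}$ of the corresponding true level.

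**Step 1: every $4\rho$-close set is in $\mathcal F$.** A triple that it does not pierce has $|\mathcal X_\tau(X)|\le\sqrt{8\rho}+\sqrt2W_n\le\lambda_{a,c}$.

**Step 2: every $\mathcal A\in\mathcal F$ has a point within $R_0/d_j^2$ of each $\theta_j$.** Suppose this fails for some $j$. Let $a<\theta_j<c$ be the neighbours of $\theta_j$ in $\mathcal A\cup\{k_{j-1}^*,k_{j+1}^*\}$. Since $|k^*_{j\pm1}-\theta_j|\ge3\delta_j/4$, both are further than $R_0/d_j^2$ from $\theta_j$. On $(a,c]$, the signal is within Euclidean distance $\sqrt{3\rho}$ of a single step of size $d_j$ at $k_j^*$. Hence
$$|\mathcal X_{(a,k_j^*,c)}(X)|\ge\sqrt{(R_0-\rho)/2}-\sqrt{3\rho}-\sqrt2W_n>u.$$
This triple is significant and not pierced, a contradiction.

Thus $m^*=q$, and every member of $\mathcal F$ of size $q$ is $R_0$-close. It remains to show that every minimiser of RSS over all $R_0$-close sets is $4\rho$-close. By Step 1, these minimisers are then exactly the solutions of (C2′).

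**Step 3.** Take such a minimiser, and let $\hat\mu_\pm$ be its fitted means on either side of $b_j$. Both segments have length at least $\delta_j/2$. So each fitted mean differs from its true level by at most
$$\frac{\sqrt{2R_0}+W_n}{\sqrt{\delta_j/2}}\le\frac{4.2\sqrt2\,u\,|d_j|}{\sqrt{D_n}}\le\frac{|d_j|}8 .$$
Keep these means fixed, and move the cut between them from $\theta_j$ to $b\in\{b_j,k_j^*\}$. The sum of squares changes by $2|\hat\mu_+-\hat\mu_-|\,h(b)$. Up to sign, $h(b)$ is the sum of $X_t-(\hat\mu_-+\hat\mu_+)/2$ over the reassigned observations. The signal contributes between $3|d_j|/8$ and $5|d_j|/8$ to each term of $h(b)$. By (2),
$$\tfrac14d_j^2|b-\theta_j|-\tfrac18\rho\le|d_j|\,h(b)\le\tfrac34d_j^2|b-\theta_j|+\tfrac18\rho.$$
Refitting the means cannot increase the sum of squares, so minimality gives $h(b_j)\le h(k_j^*)$. Therefore $d_j^2|b_j-\theta_j|\le4\rho$. ∎

### 6.3 Proof of Proposition 4.1

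(a) The first formula is Theorem 3.1(a). The second follows from Gallai's classical theorem that the piercing number of a family of intervals equals its largest number of disjoint members. To see this, repeatedly take the unpierced span that ends first, and place a point at its right end. The spans taken are disjoint.

(b) Take the union of optimal sets for $x$ and $y$ in the first formula.

(c) The change points pierce every triple with $\mathcal X_\tau(f)\ne0$, so $\sigma_{q+1}(f)=0$. If $\theta_j$ is omitted, the unpierced triples of this kind lie in $[\theta_{j-1},\theta_{j+1}]$. There $f$ is within Euclidean distance $|d_j|\sqrt{\delta_j}$ of a constant, which gives the upper bound. For the lower bound, the triples centred at $\theta_j$ with half-width $\lceil\delta_j/2\rceil$ are disjoint and have $|\mathcal X_\tau(f)|\ge|d_j|\sqrt{\delta_j}/2$.

(d) By (b) and (c), $\sigma_{k+1}(x)\le\sqrt2\|x-g\|$ and $\sqrt{D(g)}/2\le\sigma_k(x)+\sqrt2\|x-g\|$. This gives the upper bound.

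For the lower bound, assume $r>2$. Let $\mathcal A$ with $|\mathcal A|\le k$ attain $\sigma_{k+1}(x)$, and let $g$ be the least squares fit with cuts $\mathcal A$. Add the end points of any interval to $\mathcal A$. This enlarges the space of step vectors by at most two orthonormal CUSUM vectors, whose triples $\mathcal A$ does not pierce. The enlarged space contains the normalised indicator of the interval, and $x-g$ is orthogonal to the original space. Hence $\|x-g\|\le\sqrt2\sigma_{k+1}(x)$.

By (b), $\sigma_k(g)\ge(r-2)\sigma_{k+1}(x)>0$. So $g$ has exactly $k$ change points, and (c) completes the proof. ∎

### 6.4 Proof of Theorem 4.2

Write $q=q_n$. Proposition 4.1 gives $\sigma_q\ge\sqrt{D_n}/2-\sqrt2W_n$ and $\sigma_{q+1}\le\sqrt2W_n$. It remains to bound $\sigma_{q+1}$ from below and to exclude gaps. The idea is that a gap in the whole spectrum is ruled out by one suitable window of noise.

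Choose a deterministic $\omega_n$ with $\omega_n/w_n\to\infty$ and $\omega_n^2/D_n\to0$. The event $\Omega_n=\{W_n\le\omega_n\}$ has probability tending to one. Put
$$r_j=\lceil18\omega_n^2/d_j^2\rceil,\qquad\tau_j=(\theta_j-r_j,\theta_j,\theta_j+r_j).$$
Assumption 2.2 gives $\max_j(r_j+\omega_n^2)/\delta_j\to0$. So for large $n$ the $\tau_j$ are disjoint, and on $\Omega_n$,
$$|\mathcal X_{\tau_j}(X)|\ge(3-\sqrt2)\omega_n>\sqrt2\omega_n\ge\max_\tau|\mathcal X_\tau(\varepsilon)|. \tag{4}$$

Let $B_n$ be the set of integers within $r_j+\omega_n^2$ of some $\theta_j$. Since $\sum_j\delta_j\le n$, we have $|B_n|=o(n)$. Call a triple *free* if its length is at most $\omega_n^2$ and its left end is outside $B_n$. A free triple is disjoint from every $\tau_j$, and has $\mathcal X_\tau(X)=\mathcal X_\tau(\varepsilon)$.

**Lemma 6.1.** Let $0<\lambda<\lambda'$ and $L\le n/2$. Let $E$ be the event that

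(i) every triple in $[0,L]$ has $|\mathcal X_\tau(\varepsilon)|\le\lambda'$, and

(ii) five disjoint triples in $[0,L]$, each of length at most $\omega_n^2$, have $|\mathcal X_\tau(\varepsilon)|>\lambda$.

Suppose that $\mathsf P(E)\ge p>0$ and $|B_n|\le pn/20$. Then on $\Omega_n$, outside an event of probability at most
$$\frac{32}{p^2n}\Big(L+\sum_{t=1}^n\alpha(t)\Big),$$
we have $\sigma_{q+1}>\lambda$, and no $k\ge1$ satisfies both $\sigma_{k+1}\le\lambda$ and $\sigma_k>\lambda'$.

*Proof.* For $0\le t\le n-L$, let $E_t$ be the event $E$ shifted to $[t,t+L]$. On $E_t$, choose the lexicographically first five triples as in (ii). Let $E_t'\subset E_t$ be the event that all five are free.

By stationarity, the position of the $i$-th triple relative to $t$ has a law that does not depend on $t$. So the probabilities that $E_t$ occurs and this triple has its left end in $B_n$ sum over $t$ to at most $|B_n|$. Hence $T=\sum_t\mathbb I_{E'_t}$ satisfies
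$$\mathsf ET\ge pn/2-5|B_n|\ge pn/4.$$
The event $E_t'$ depends only on $\varepsilon_{t+1},\dots,\varepsilon_{t+L}$, so $\mathsf{Var}\,T\le2n(L+\sum_{t\le n}\alpha(t))$. By Chebyshev's inequality, $\mathsf P(T=0)$ is at most the stated bound.

Now work on $E'_t\cap\Omega_n$, and let $J=[t,t+L]$ contain $v$ change points. By (4), the five free triples and all the $\tau_j$ are disjoint triples with $|\mathcal X_\tau(X)|>\lambda$. In particular $\sigma_{q+1}>\lambda$.

Suppose that $\sigma_{k+1}\le\lambda$ and $\sigma_k>\lambda'$. By Proposition 4.1(a), some $\mathcal A$ with $|\mathcal A|\le k$ pierces all triples with $|\mathcal X_\tau(X)|>\lambda$. There are also $k$ disjoint triples with $|\mathcal X_\tau(X)|>\lambda'$. Each of their spans must contain exactly one point of $\mathcal A$, and this accounts for all points of $\mathcal A$.

Take a point of $\mathcal A\cap J$ other than the first and last. Its triple lies between its two neighbours, and thus in $J$. By (i), the span of this triple contains a change point. Therefore $|\mathcal A\cap J|\le v+2$.

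On the other hand, $J$ contains the five free triples and at least $v-2$ of the $\tau_j$. All are pierced, so $|\mathcal A\cap J|\ge v+3$. This is a contradiction. ∎

We need two further facts. The first is
$$\mathsf P(|\varepsilon_1-\varepsilon_2|>\sqrt2c)>0\quad\Longrightarrow\quad\mathsf P(\sigma_{K_n+1}>c)\to1. \tag{5}$$
Indeed, by the ergodic theorem a positive fraction of the disjoint triples $(t-1,t,t+1)$ have $|\mathcal X_\tau(\varepsilon)|>c$, and only $q=o(n)$ of them are affected by the signal. The premise holds for some $c>0$, since the errors are ergodic and not constant.

The second is that $C_w:=\sup_mw_{2m}/w_m<\infty$. Indeed, $W_{2m}$ is at most the sum of two variables distributed as $W_m$, and Assumption 2.1(b) is two-sided.

We now verify the hypothesis of Lemma 6.1. Choose integers $M$ and $m_0$ such that, for all $m\ge m_0$,
$$\mathsf P(W_{5m}>Mw_m)\le\tfrac1{12},\qquad\mathsf P(W_{m,w_m^2}<w_m/M)\le\tfrac1{12},\qquad9M^4w_m^2\le m.$$
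With probability at least $1/2$, we have $W_{5m}\le Mw_m$, and each of the five blocks of length $m$ in $(0,5m]$ contains an interval $I$ with
$$|I|\le w_m^2,\qquad|\bar\varepsilon_I|\ge\frac{w_m}{M\sqrt{|I|}}.$$
The same block contains an interval $I'$ adjacent to $I$ of length $4M^4|I|$. On it, $|\bar\varepsilon_{I'}|\le w_m/(2M\sqrt{|I|})$. The triple formed by $I$ and $I'$ therefore has $|\mathcal X_\tau(\varepsilon)|\ge w_m/(2\sqrt2M)$. Its length is at most $5M^4w_m^2$, which is below $\omega_n^2$ for $m\le n$ and large $n$. So the lemma applies with
$$L=5m,\qquad p=\tfrac12,\qquad\lambda=w_m/(3M),\qquad\lambda'=2Mw_m.$$

Fix $\eta\in(0,1/10]$, and apply it for all $m=2^im_0\le\eta n$. By Assumption 2.1(a), $\sum_{t\le n}\alpha(t)=o(n/\log n)$. The exceptional events thus have total probability at most $1280\eta+o(1)$. Work outside them, on $\Omega_n\cap\{\sigma_{K_n+1}>c\}$.

The largest value $m_1$ of $m$ exceeds $\eta n/2$, so $w_n\le C_\eta w_{m_1}$ for a constant $C_\eta$. Hence $\sigma_{q+1}>w_n/(3MC_\eta)$.

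Finally, let $q<k\le K_n$. If $\sigma_{k+1}>w_{m_1}/(3M)$, then $\sigma_k/\sigma_{k+1}\le3\sqrt2MC_\eta W_n/w_n$. Otherwise, take the smallest $m$ in the grid with $\sigma_{k+1}\le w_m/(3M)$. The lemma gives $\sigma_k\le2Mw_m$. The ratio is then at most $6M^2C_w$ if $m>m_0$, and at most $2Mw_{m_0}/c$ if $m=m_0$. Since $\eta$ is arbitrary, the theorem follows. ∎

### 6.5 Proof of Theorem 4.4

An interval of length $\ell$ is a disjoint union of dyadic blocks, with at most two of each size $G\le\ell$. So for any stationary sequence $y$,
$$\mathsf P\big(\|(y_1,\dots,y_m)\|>7x\big)\le2m\sup_G\mathsf P\Big(\Big|\sum_{t=1}^Gy_t\Big|>x\sqrt G\Big). \tag{6}$$

Take $w_m$ as in Proposition 2.1(b). Let $Y_1\ge Y_2\ge\dots$ be the ordered values of $|\varepsilon_1|,\dots,|\varepsilon_m|$, with ties broken at random. Their positions are uniformly distributed. By classical extreme value theory, the $Y_i/w_m$ converge jointly in law to $\Gamma_i^{-1/\gamma}$, where the $\Gamma_i$ are the arrival times of a unit Poisson process.

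**Lemma 6.2.** Fix $i\ge1$. Let $t$ be the position of $Y_i$, and let $h=\lceil\log m\rceil$. Then
$$\sigma_{2i-1}(\varepsilon_1,\dots,\varepsilon_m)\le Y_i+o_P(w_m).$$
Moreover, the disjoint triples $(t-1-h,t-1,t)$ and $(t-1,t,t+h)$ both have $|\mathcal X_\tau(\varepsilon)|=Y_i+o_P(w_m)$.

*Proof.* Fix $\kappa>0$. Write $\varepsilon=\varepsilon'+\varepsilon''$, where $\varepsilon'_t=\varepsilon_t\mathbb I_{|\varepsilon_t|\le\kappa w_m}$. Take $p>2\gamma$. By (6), the Marcinkiewicz–Zygmund inequality and Karamata's theorem,
$$\mathsf P\big(\|\varepsilon'-\mathsf E\varepsilon'\|>7\sqrt\kappa\,w_m\big)\le\frac{Cm\,\mathsf E|\varepsilon_1'|^p}{\kappa^{p/2}w_m^p}\longrightarrow C'\kappa^{p/2-\gamma}.$$
Outside this event, every CUSUM of $\varepsilon'$ is at most $10\sqrt\kappa\,w_m$ in absolute value.

The vector $\varepsilon''$ has $O_P(1)$ non-zero entries. With probability tending to one, they are more than $\sqrt m$ from each other and from the ends of the sample.

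Cut on both sides of the $i-1$ largest observations. An unpierced triple involves none of them. Of its two pieces, any of length at least $\sqrt m/2$ contributes $O_P(m^{-1/4}w_m)$ to $\mathcal X_\tau(\varepsilon'')$, uniformly in $\tau$. The shorter pieces together contain at most one non-zero entry, which contributes at most $Y_i$. Letting $\kappa\to0$ proves the first claim.

If $Y_i>\kappa w_m$, then with probability tending to one the $h$ observations on each side of $t$ are bounded by $\kappa w_m$. The two statistics are then within $\kappa w_m$ of $\sqrt{h/(h+1)}\,Y_i$ in absolute value. Letting $\kappa\to0$ proves the second claim. ∎

**The top of the noise spectrum.** Take $m=n$. By Proposition 4.1(b), $\sigma_{q+2i-1}\le\sigma_{2i-1}(\varepsilon)$. With probability tending to one, the $2i$ triples at the $i$ largest errors are disjoint and free. Adding the $\tau_j$ and using (4) bounds $\sigma_{q+2i}$ from below. Thus
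$$\sigma_{q+2i-1}=Y_i+o_P(w_n),\qquad\sigma_{q+2i}=Y_i+o_P(w_n). \tag{7}$$
The variables $(\Gamma_i/\Gamma_{i+1})^i$ are independent and uniform on $(0,1)$. So for fixed $r$,
$$\mathsf P\big(\sigma_k<\nu\sigma_{k+1}\text{ for all }q<k<q+2r\big)\to\prod_{i<r}(1-\nu^{-i\gamma}). \tag{8}$$

**The rest of the spectrum.** Put $\beta=\sqrt\nu$ and $L_i=\lceil1/\mathsf P(|\varepsilon_1|>\beta^i)\rceil$. Then $w_{L_i}\sim\beta^i$ and $L_{i+1}/L_i\to\beta^\gamma>1$. Define $p>0$ by
$$2p=\mathsf P(1<\Gamma_3^{-1/\gamma},\ \Gamma_1^{-1/\gamma}<\beta).$$
By Lemma 6.2, there is $i_0$ such that the event of Lemma 6.1 with $(L,\lambda,\lambda')=(L_i,\beta^i,\beta^{i+1})$ has probability at least $p$ whenever $i\ge i_0$, $L_i\le n/2$ and $n$ is large.

For small $\eta>0$, apply Lemma 6.1 for all $i\ge i_0$ with $\beta^i\le\eta w_n$. The exceptional probabilities sum to at most $C\eta^\gamma+o(1)$, where $C$ does not depend on $\eta$. Outside these events, $\beta^{i-1}<\sigma_{k+1}\le\beta^i$ implies $\sigma_k\le\beta^{i+1}<\nu\sigma_{k+1}$. So there is no gap of ratio $\nu$ with
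$$\beta^{i_0}<\sigma_{k+1}\le\eta w_n/\beta.$$

By (5), $\sigma_{K_n+1}>\beta^{i_0}$ with probability tending to one. By (7), the limiting probability that $\sigma_{q+2r+1}>\eta w_n/\beta$ vanishes as $r\to\infty$. Hence
$$\lim_{r\to\infty}\limsup_{n\to\infty}\mathsf P\big(\sigma_k\ge\nu\sigma_{k+1}\text{ for some }q+2r\le k\le K_n\big)=0.$$
Since $\mathsf P(\sigma_q\ge\nu\sigma_{q+1})\to1$, the theorem follows from (8). ∎

# Appendix

## A Proof of Proposition 2.1

(a) The standardised sums are uniformly sub-Gaussian, so (6) gives $W_m=O_P(\sqrt{\log m})$.

For the lower bound in the i.i.d. case, choose $c>0$ with $\mathsf P(\varepsilon_1>c)>0$. For small $\kappa>0$, with probability tending to one, one of the disjoint blocks of length $\lfloor\kappa\log m\rfloor$ has all its values above $c$. Its standardised sum is at least of order $\sqrt{\log m}$. In the Gaussian case, pass to an arithmetic progression on which all correlations are at most $1/2$, and bound $\max_t\varepsilon_t$ from below by Slepian's inequality.

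(b) Split $Z_t$ into $Z_t\mathbb I_{|Z_t|\le x}$ and $Z_t\mathbb I_{|Z_t|>x}$, and centre each part conditionally on the past. This splits $\sum_{t\le G}\varepsilon_t$ as $S'+S''$. For $p>\gamma$, the inequalities of Burkholder and Minkowski give
$$\mathsf E|S'|^p\le CG^{p/2}\,\mathsf E|Z_0|^p\mathbb I_{|Z_0|\le x},\qquad\mathsf E|S''|^2\le CG\,\mathsf EZ_0^2\mathbb I_{|Z_0|>x}.$$
By Markov's inequality and Karamata's theorem, $\mathsf P(|S'+S''|>x\sqrt G)\le C\,\mathsf P(|Z_0|>x)$ for large $x$, uniformly in $G$. Then (6) gives $\limsup_m\mathsf P(W_m>7Mw_m)\le CM^{-\gamma}$. The lower bound follows from $W_{m,1}=\max_{t\le m}|\varepsilon_t|$. The growth conditions hold because $w_m$ is regularly varying with index $1/\gamma\in(0,1/2)$. ∎

## B Proof of Proposition 2.2

For $\mathcal L\subset\mathcal L_\infty=\{2,4,8,\dots\}$, define
$$\varepsilon^{\mathcal L}_t=Z_t+\sum_{\ell\in\mathcal L}\sum_{s\in\mathbb Z}\zeta_{s,\ell}\,\mathbb I_{s<t\le s+\ell}.$$
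All variables on the right are independent, and the $Z_t$ are standard normal. Each $\zeta_{s,\ell}$ equals $\pm1$ with probability $\ell^{-\gamma/2}/2$ each, and is zero otherwise. We call a non-zero term a *pulse* of length $\ell$. The variance is finite because $\sum_{\ell\in\mathcal L_\infty}\ell^{1-\gamma/2}<\infty$.

**Lemma B.1.** For every $\mathcal L$, we have $\alpha(t)=O(t^{1-\gamma/2})$ and $W_m=O_P(m^{1/\gamma})$. Assumption 2.1 holds with $w_m=m^{1/\gamma}$ if $\mathcal L=\mathcal L_\infty$, and with $w_m=\sqrt{1+\log m}$ if $\mathcal L$ is finite.

*Proof.* Some pulse covers both $0$ and $t$ with probability $O(t^{1-\gamma/2})$. Deleting all such pulses makes the past and the future independent. This gives the mixing bound.

Put $y=m^{2/\gamma}/\log^2m$. Over an interval of length $G$, the pulses of length at most $y$ contribute a sum of independent centred terms. These terms are bounded by $\min(G,y)\le\sqrt{Gy}$ and have total variance $O(Gy)$. By Bernstein's inequality and (6), they contribute $O_P(\sqrt y\log m)=O_P(m^{1/\gamma})$ to $W_m$. The Gaussian part is of smaller order.

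The expected number of pulses longer than $z$ that meet $(0,m]$ is $O((m+z)z^{-\gamma/2})$. So $O_P(\log^\gamma m)$ of them are longer than $y$, and the longest has length $O_P(m^{2/\gamma})$. The expected number of pairs of such pulses starting in $[-m,m]$ within $m/\log^{3\gamma}m$ of each other is $O(\log^{-\gamma}m)$. An interval meeting two of them is therefore so long that their standardised sum is $o_P(m^{1/\gamma})$. If it meets only one, the standardised sum is at most the square root of that pulse's length. Hence $W_m=O_P(m^{1/\gamma})$.

Let $\mathcal L=\mathcal L_\infty$. Fix $M\ge1$, and let $\ell$ be the power of two in $(m^{2/\gamma}/(2M),m^{2/\gamma}/M]$. For large $m$, with probability at least $1-\exp(-M^{\gamma/2}/2)$, a pulse of length $\ell$ lies inside $(0,m]$. Let $I$ be the support of the first one. It overlaps another pulse of the same length with probability $O(\ell/m)$. The rest of the noise is independent of $I$. Its sum over $I$ has variance $o(\ell^2)$, because the autocovariances tend to zero. The standardised sum over $I$ thus has absolute value $\sqrt\ell(1+o_P(1))$, which proves the lower bound.

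If $\mathcal L$ is finite, the pulses form a bounded process whose standardised sums are uniformly sub-Gaussian, by Hoeffding's inequality. The upper bound follows from (6), and the lower bound from the size of $\max_{t\le m}|Z_t|$. ∎

Fix $C>0$, and let $\ell=\ell(n)$ be the power of two in $[Cn^{2/\gamma},2Cn^{2/\gamma})$. Let $s$ be uniform on the integers in $[n/3,n/2]$. For large $n$, the signal $f^{(s)}=\mathbb I_{(s,s+\ell]}$ belongs to $\mathcal S_n(C)$. For $\mathcal L'$ not containing $\ell$, let $Q$ be the law of $f^{(s)}+\varepsilon^{\mathcal L'}$ on $(0,n]$.

Under the noise indexed by $\mathcal L'\cup\{\ell\}$, consider two events:

- no pulse of length $\ell$ meets $(0,n]$;
- exactly one does, and it is positive and starts in $[n/3,n/2]$.

Since $n\ell^{-\gamma/2}$ is bounded away from zero and infinity, each event has probability at least some $c=c(C,\gamma)>0$. Given the first, the data with signal $f^{(s)}$ have law $Q$. Given the second, the data with signal $0$ have law $Q$. So both data laws dominate $cQ$.

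(a) Take $\mathcal L'=\mathcal L_\infty\setminus\{\ell\}$. The two error probabilities sum to at least $c\{Q(\tilde q\ne0)+Q(\tilde q\ne2)\}\ge c$.

(b) Take $C=1$. We choose $n_1<n_2<\dots$ inductively, with strictly increasing $\ell_k=\ell(n_k)$. At step $k$, the set $\mathcal L'=\{\ell_1,\dots,\ell_{k-1}\}$ is finite, so the assumed consistency gives $Q(\tilde q=2)\to1$. Choose $n_k$ so large that $Q(\tilde q=2)\ge1/2$ and, for $k\ge2$,
$$(n_{k-1}+\ell_k)\ell_k^{-\gamma/2}\le c\,2^{-k-2}.$$

Under the noise indexed by $\{\ell_1,\dots,\ell_k\}$, we then have $\mathsf P_{f=0}(\tilde q\ne0)\ge c/2$ at sample size $n_k$. Pulses of the later lengths meet $(0,n_k]$ with probability at most $c/4$. So for $\mathcal L=\{\ell_1,\ell_2,\dots\}$, we have $\mathsf P_{f=0}(\tilde q\ne0)\ge c/4$ at every $n_k$. ∎

## C Proof of Proposition 4.5

Clearly $\tilde\sigma_k\le\sigma_k$. For the other inequality, suppose that all dyadic MOSUM triples in $[a,c]$ have $|\mathcal X_\tau(x)|\le\lambda$. It suffices to show that $|\mathcal X_{(a,b,c)}(x)|\le C_0\lambda$ for every $b$.

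Let $V\subset(a,c]$ be a window whose length is a power of two. All Haar coefficients of $x$ on $V$ are at most $\lambda$ in absolute value. For an interval $I\subset V$, at most two Haar vectors of each support length $H$ have non-zero inner product with $\mathbb I_I$. Each such product is at most $\min(|I|,H)/\sqrt H$ in absolute value. Summing over $H$ gives
$$\Big|\sum_{t\in I}(x_t-\bar x_V)\Big|\le14\lambda\sqrt{|I|}.$$

Let $H$ be the power of two with $H\le c-a<2H$. Cover $(a,c]$ by three windows of length $H$, with consecutive windows sharing at least $H/2$ points. The means of consecutive windows differ by at most $28\lambda\sqrt{2/H}$. After one of these means is subtracted, every standardised sum of $x$ within $(a,c]$ is at most an absolute constant times $\lambda$. This proves the inequality.

For a given $\lambda$, the greedy piercing of Section 6.3 scans the $O(n\log n)$ MOSUM triples once, in order of their right ends. Run it for $\lambda=2^{-i}\tilde\sigma_1$, $i=0,1,\dots$, until more than $K_n$ points are needed. This determines $\tilde\sigma_1,\dots,\tilde\sigma_{K_n+1}$ within a factor of two.

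We have $\tilde\sigma_1=O_P(n^{3/2})$, and by (5), $\tilde\sigma_{K_n+1}$ is bounded away from zero in probability. So there are $O_P(\log n)$ runs. Corollary 4.3 uses the $\sigma_k$ only up to constant factors, and hence holds for these approximations. ∎
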